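# Equitable consistency of inequality measures from a single inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Ogryczak showed that the mean outcome plus an impartial, convex and positively homogeneous inequality measure respects equitable dominance whenever the measure is bounded by the maximum upper semideviation. He also gave a strict version under strict boundedness and strict convexity on equally distributed outcomes. We derive both results, for finitely many clients and any positive trade-off coefficient, from one application of subadditivity, which merges two classical arguments. No preliminary monotonicity theorem is needed, and the bound is used at only one outcome vector. The condition at that vector is also necessary, so one evaluation of such a measure gives its exact range of consistent trade-off coefficients. With integer demand weights, one evaluation per client suffices.

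**Keywords** Location · Multiple criteria · Equity · Inequality measures · Equitable dominance

## 1 Introduction

A public facility should be close to its clients, and it should also serve them evenly. Mean-equity models express these aims through the mean distance and a measure of inequality (Mandell 1991). The second criterion can work against the first, since inequality may be reduced by making the service worse (Erkut 1993). Equitable dominance (Kostreva and Ogryczak 1999) provides a standard that rules this out: a criterion should not increase when an outcome is lowered or when two outcomes are brought closer together.

Ogryczak (2000) verified this property for sums of the mean and several particular measures. The general result is in Ogryczak (2009, Theorems 5–8). For an impartial, convex and positively homogeneous measure, it is enough that the measure never exceed the maximum upper semideviation. Strict forms of the bound and of convexity give strict consistency.

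The proofs known to us have two stages. First the bound is used to show that the criterion is monotone. This is Theorem 4 of Ogryczak (2009), and its counterpart for risk measures is Theorem 2 of Rockafellar et al. (2006). Then convexity and symmetry are used to handle transfers, either directly or through majorization theory (Hardy et al. 1934; Marshall and Olkin 1979, Chap. 3). Han et al. (2024, Theorem 1) follow the same plan on nonatomic probability spaces. A closely related tool is the description of the vectors dominating a given one as those lying below the convex hull of its permutations (Eichfelder et al. 2026, Theorem 2.15), which rests on the theorem of Rado (1952).

In this paper we treat transfers, permutations and decreases as cases of one elementary step, and we estimate that step in one line. The estimate shows that an impartial, convex and positively homogeneous criterion $C$ is equitably consistent exactly when $C(-1,0,\dots,0)\le 0$. Thus the monotonicity stage disappears, the weak and strict theorems come from the same line, and a bound over all outcome vectors is replaced by the sign of one number.

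The earlier proofs are already short, and we claim no new principle. Writing a transfer as a mixture of a vector and its swap is classical. Splitting off a decrease by subadditivity is the argument of the monotonicity theorems cited above. Both devices appear in Ogryczak (2009), where two-valued vectors also serve as counterexamples. The simplification lies in applying the two devices at once, and in observing that one such vector decides consistency.

Section 2 defines the model and the measures. Section 3 reduces equitable dominance to elementary steps. Section 4 gives the proof, followed by its consequences for weighted problems and for the standard measures.

## 2 Outcomes and inequality measures

Let $I=\{1,\dots,m\}$ be the set of clients, with $m\ge2$. (For one client, every inequality measure vanishes and there is nothing to prove.) A location pattern $\mathbf x\in Q$ produces an outcome vector $\mathbf y=\mathbf f(\mathbf x)\in R^m$, in which smaller values are better. We write $\mathbf e_i$ for the unit vectors, and $\mathbf y^{ij}$ for $\mathbf y$ with coordinates $i$ and $j$ exchanged. The mean and the maximum upper semideviation are

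$$\mu(\mathbf y)=\frac1m\sum_{i\in I}y_i,\qquad \Delta(\mathbf y)=\max_{i\in I}y_i-\mu(\mathbf y).$$

A function $C:R^m\to R$ is *impartial* if it is invariant under permutations of the coordinates. It is *sublinear* if it is convex and positively homogeneous. In that case $C(\mathbf 0)=0$ and

$$C\Big(\sum_r t_r\mathbf w^r\Big)\le\sum_r t_r\,C(\mathbf w^r)\qquad\text{for all } \mathbf w^r\in R^m,\ t_r\ge0. \tag{1}$$

An *inequality measure* $\varrho$ is an impartial, translation invariant function that vanishes on constant vectors and is positive elsewhere. Following Ogryczak (2009), we call it

- *$\Delta$-bounded* if $\varrho(\mathbf y)\le\Delta(\mathbf y)$ for all $\mathbf y$;
- *strictly $\Delta$-bounded* if, moreover, this inequality is strict whenever $\Delta(\mathbf y)>0$;
- *strictly convex on equally distributed outcomes* if the convexity inequality is strict for every mixture, with both coefficients positive, of two distinct vectors that are permutations of each other.

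Besides $\Delta$, the standard examples are the following, where $s_i=y_i-\mu(\mathbf y)$ and $1\le k<m$:

$$\sigma=\Big(\frac1m\sum_i s_i^2\Big)^{1/2},\qquad \bar\sigma=\Big(\frac1m\sum_i (s_i)_+^2\Big)^{1/2},\qquad \delta=\frac1m\sum_i|s_i|,\qquad \bar\delta=\frac1m\sum_i(s_i)_+,$$

$$R=\max_i|s_i|,\qquad S=\max_{i,j}|y_i-y_j|,\qquad D=\frac1{2m^2}\sum_{i,j}|y_i-y_j|,\qquad \Delta_{k/m}=\max_{|J|=k}\frac1k\sum_{i\in J}s_i .$$

All nine are sublinear. Each is a seminorm, a maximum of linear forms, or a monotone norm of the vector with entries $(s_i)_+$.

## 3 Equitable dominance and elementary steps

An *equitable transfer* replaces $\mathbf y$ by $\mathbf y-\eta\mathbf e_i+\eta\mathbf e_j$, where $0\le\eta\le y_i-y_j$. It is *proper* if $0<\eta<y_i-y_j$. A proper transfer lowers the sum of squares by $2\eta(y_i-y_j-\eta)>0$, so its result is not a permutation of $\mathbf y$. A function satisfies the *principle of transfers* if every proper transfer strictly decreases it.

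**Definition 1** We write $\mathbf y'\preceq_e\mathbf y''$ if $\mathbf y'$ can be obtained from $\mathbf y''$ by finitely many equitable transfers, followed by a permutation and by lowering some (possibly none) of the coordinates. We write $\mathbf y'\prec_e\mathbf y''$ if, in addition, $\mathbf y'$ is not a permutation of $\mathbf y''$.

This is the dominance relation of Ogryczak (2009, Definition 1). We have made explicit that a mere exchange of outcomes is not a strict improvement, as his impartiality axiom requires. The equivalent descriptions by Lorenz curves and utility functions will not be used.

A criterion $C$ is *equitably consistent* if $\mathbf y'\preceq_e\mathbf y''$ implies $C(\mathbf y')\le C(\mathbf y'')$. The consistency is *strong* if, in addition, $\mathbf y'\prec_e\mathbf y''$ implies $C(\mathbf y')<C(\mathbf y'')$. A measure $\varrho$ is *(strongly) $\alpha$-consistent* if $\mu+\alpha\varrho$ is (strongly) equitably consistent. The case $\alpha=1$ is Ogryczak's mean-complementary equitable consistency.

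An *elementary step* replaces $\mathbf y$ by

$$\mathbf z=(1-\lambda)\mathbf y+\lambda\mathbf y^{ij}+\varepsilon(-\mathbf e_k),\qquad 0\le\lambda\le1,\quad\varepsilon\ge0. \tag{2}$$

With $\varepsilon=0$ this is a transfer of $\lambda|y_i-y_j|$ from the larger of the two outcomes to the smaller, and $\lambda=1$ gives their exchange. With $\lambda=0$ it lowers one coordinate. Since permutations are products of exchanges, $\mathbf y'\preceq_e\mathbf y''$ implies that finitely many elementary steps lead from $\mathbf y''$ to $\mathbf y'$.

## 4 Consistency results

**Theorem 1** *Let $C:R^m\to R$ be impartial and sublinear.*

(i) *$C$ is equitably consistent if and only if $C(-\mathbf e_1)\le0$.*

(ii) *$C$ is strongly equitably consistent if and only if $C(-\mathbf e_1)<0$ and $C$ satisfies the principle of transfers.*

*Proof* By (1) and impartiality, every step (2) satisfies

$$C(\mathbf z)\le(1-\lambda)C(\mathbf y)+\lambda C(\mathbf y^{ij})+\varepsilon C(-\mathbf e_k)=C(\mathbf y)+\varepsilon C(-\mathbf e_1). \tag{3}$$

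If $C(-\mathbf e_1)\le0$, no step increases $C$, so $C$ is consistent. If $\mathbf y'\prec_e\mathbf y''$, some step is not a permutation, so it has $\varepsilon>0$ or is a proper transfer. Under the conditions of (ii), that step strictly decreases $C$.

The conditions are necessary because $-\mathbf e_1\prec_e\mathbf 0$, $C(\mathbf 0)=0$, and proper transfers give strict dominance. □

The main theorem of Ogryczak (2009) follows by substitution. His Theorems 5 and 6 are the case $\alpha=1$ below, and his Theorems 7 and 8 are the general case.

**Corollary 1** (Ogryczak 2009) *Let $\varrho$ be a convex, positively homogeneous inequality measure and let $\alpha>0$.*

(i) *If $\alpha\varrho$ is $\Delta$-bounded, then $\varrho$ is $\alpha$-consistent.*

(ii) *If $\alpha\varrho$ is strictly $\Delta$-bounded and $\varrho$ is strictly convex on equally distributed outcomes, then $\varrho$ is strongly $\alpha$-consistent.*

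*Proof* The criterion $C=\mu+\alpha\varrho$ is impartial and sublinear. Since $\Delta(-\mathbf e_1)=1/m=-\mu(-\mathbf e_1)$, we have

$$C(-\mathbf e_1)=\alpha\varrho(-\mathbf e_1)-\Delta(-\mathbf e_1).$$

This is nonpositive in (i) and negative in (ii). In (ii), a proper transfer mixes the distinct, equally distributed vectors $\mathbf y$ and $\mathbf y^{ij}$ with $0<\lambda<1$. It therefore lowers $\varrho$ strictly and leaves $\mu$ unchanged. Apply Theorem 1. □

This completes the proof of the main theorem. The rest of the section draws consequences.

Monotonicity is now a special case of the conclusion, since $\mathbf y'\le\mathbf y''$ implies $\mathbf y'\preceq_e\mathbf y''$. The global bound can also be recovered. If $\alpha\varrho(-\mathbf e_1)\le1/m$, then comparing $\mathbf y$ with the constant vector at level $\max_i y_i$ gives $\alpha\varrho(\mathbf y)\le\Delta(\mathbf y)$. Hence the one-vector test admits exactly the measures of Corollary 1(i), while sparing the verification of a bound for all $\mathbf y$.

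A location pattern is *equitably efficient* if no feasible pattern has a strictly dominating outcome vector. Consistency yields this property by the argument of Ogryczak (2009, Theorem 3).

**Corollary 2** *Under the assumptions of Corollary 1(i), let $\mathbf x$ be Pareto-efficient for minimizing $(\mu(\mathbf f(\cdot)),\ \mu(\mathbf f(\cdot))+\alpha\varrho(\mathbf f(\cdot)))$ over $Q$. Then any feasible pattern that equitably dominates $\mathbf x$ has the same values of $\mu$ and $\varrho$. Under the assumptions of Corollary 1(ii), $\mathbf x$ is equitably efficient.*

*Proof* Both criteria are consistent, so neither is larger at a dominating pattern. Pareto-efficiency forces equality in both. Strong consistency excludes equality in the second. □

We turn to integer demand weights. A client of weight $v$ is represented by a block $B\subset I$ of $v$ coordinates, and the blocks partition $I$. We assume that there are at least two blocks. A *weighted outcome vector* is one that is constant on each block. Put $\mathbf e_B=\sum_{i\in B}\mathbf e_i$. Corollary 1 applies to weighted vectors as it stands, but an additional averaging gives their exact threshold.

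**Theorem 2** *Let $C:R^m\to R$ be impartial and sublinear. Then $C$ is equitably consistent on weighted outcome vectors if and only if $C(-\mathbf e_B)\le0$ for every block $B$. Strong consistency on these vectors requires $C(-\mathbf e_B)<0$ for every block, and this suffices if $C$ satisfies the principle of transfers.*

*Proof* Necessity follows from $-\mathbf e_B\prec_e\mathbf 0$.

For sufficiency, let $\mathbf y'\preceq_e\mathbf y''$ be weighted vectors. By Definition 1, $\mathbf y'=\mathbf u-\mathbf d$, where $\mathbf d\ge\mathbf 0$ and $\mathbf u$ is reached from $\mathbf y''$ by steps with $\varepsilon=0$. Thus $C(\mathbf u)\le C(\mathbf y'')$ by (3).

Average the identity $\mathbf y'=\mathbf u-\mathbf d$ over all permutations that map each block onto itself. This gives $\mathbf y'=\bar{\mathbf u}-\sum_B d_B\mathbf e_B$, where $d_B\ge0$ is the mean of $\mathbf d$ on $B$ and $\bar{\mathbf u}$ is an average of permutations of $\mathbf u$. By (1) and impartiality,

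$$C(\mathbf y')\le C(\mathbf u)+\sum_B d_B\,C(-\mathbf e_B)\le C(\mathbf y'').$$

Now assume the strict conditions and $\mathbf y'\prec_e\mathbf y''$. If $\mathbf d\ne\mathbf 0$, the sum is negative. If $\mathbf d=\mathbf 0$, some step leading to $\mathbf u$ is a proper transfer, so $C(\mathbf u)<C(\mathbf y'')$. □

For $C=\mu+\alpha\varrho$, the condition reads $\alpha\le p/\varrho(-\mathbf e_B)$ for every block, where $p=|B|/m$. The deviations of $-\mathbf e_B$ from its mean equal $p-1$ on a fraction $p$ of the coordinates and $p$ on the rest. Substituting these into the definitions gives Table 1. Each ratio $p/\varrho(-\mathbf e_B)$ is nondecreasing in $p$, so the smallest block decides.

**Table 1** Exact consistency thresholds. In the last two columns, $p\le 1/2$ is the smallest normalized weight, and $p=1/m$ for unweighted problems.

| Measure | $\varrho(-\mathbf e_B)$ | Largest consistent $\alpha$ | Bound in Ogryczak (2009) |
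|---|---|---|---|
| $\bar\sigma$ | $p\sqrt{1-p}$ | $1/\sqrt{1-p}$ | $1$ |
| $\sigma$ | $\sqrt{p(1-p)}$ | $\sqrt{p/(1-p)}$ | same |
| $\bar\delta$ | $p(1-p)$ | $1/(1-p)$ | $1$ |
| $\delta$ | $2p(1-p)$ | $1/(2(1-p))$ | $1/2$ |
| $\Delta$ | $p$ | $1$ | same |
| $R$ | $\max\{p,1-p\}$ | $p/(1-p)$ | same |
| $\Delta_\beta$, $\beta=k/m$ | $\min\{p,\frac{(1-p)(1-\beta)}{\beta}\}$ | $\max\{1,\frac{p\beta}{(1-p)(1-\beta)}\}$ | $1$ |
| $D$ | $p(1-p)$ | $1/(1-p)$ | $1$ |
| $S$ | $1$ | $p$ | same |

Where the last two columns differ, the earlier bound is the limit of the exact one as $p\to0$. This agrees with Ogryczak's sharpness examples, in which the weights may vary. We claim no priority for individual entries of the table.

Both $\sigma$ and $D$ satisfy the principle of transfers. For $\sigma$, a proper transfer preserves the mean and lowers the sum of squares. For $D$, it strictly lowers $|y_i-y_j|$, and by convexity it does not increase $|y_i-y_l|+|y_j-y_l|$ for any other client $l$. These two measures are therefore strongly $\alpha$-consistent exactly for the positive $\alpha$ strictly below their thresholds.

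*Example 1* Take the vectors $\mathbf y'=(0,10,\dots,10)$ and $\mathbf y''=(10,\dots,10)$ with $m=10$ from Example 1 of Ogryczak (2009). Here $\mathbf y'\prec_e\mathbf y''$, and the threshold for $\sigma$ is $1/3$. At this value,

$$\mu(\mathbf y')+\tfrac13\sigma(\mathbf y')=9+1=10=\mu(\mathbf y'')+\tfrac13\sigma(\mathbf y'').$$

The endpoint $\alpha=1/\sqrt{m-1}$, and likewise its weighted analogue, must therefore be removed from the strong consistency claim for $\sigma$ in Corollary 7 of that paper. Its Theorems 5–8 are unaffected.

## 5 Concluding remarks

For an impartial sublinear criterion on finitely many outcomes, inequality (3) controls all the operations that define equitable dominance. It gives Ogryczak's weak and strong consistency theorems under their original assumptions, without any auxiliary result. It also reduces the choice of a consistent trade-off coefficient to one comparison: the criterion must not penalize improving a single client's outcome when all outcomes start equal.

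The argument relies on positive homogeneity, so it does not cover measures such as the variance. We have considered only finite client sets with integer weights, which after scaling includes rational weights. No assumption has been made on the feasible set $Q$ or on the outcome functions.
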